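# Integral Farkas Lemmas with a Prescribed Number of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen, Louveaux and Weismantel proved that the integral infeasibility of a rational system $\{Ax=b,\ Cx\le d\}$ is certified by a derived system in $l=\operatorname{rank}(C)$ integer variables. We show that the number of variables can be lowered to any $k$ with $1\le k\le l$ after branching on a single family of at most
$$(l-k)\,l^4\,2^{\,l-k+O((l-k)^{3/4})}$$
split disjunctions. Every resulting branch has a certificate with $k$ variables. For $k<l$ we give systems that need at least $2^{l-k-1}/l$ splits, so the base 2 is optimal. The bounds count distinct splits, not branches.

# 1 Introduction

By Kronecker's theorem, a rational system of equations has no integral solution exactly when it implies an equation $v^Tx=\beta$ with $v$ integral and $\beta$ fractional [11]. Andersen, Louveaux and Weismantel extended this integer Farkas Lemma to systems

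$$Ax=b,\qquad Cx\le d \tag{1}$$

with $A\in\mathbb Z^{m\times n}$, $C\in\mathbb Z^{p\times n}$ and integral $b,d$.

**Theorem 1** [2] *Let $l=\operatorname{rank}(C)\ge1$. System (1) has no integral solution iff there are a matrix $V\in\mathbb Z^{l\times n}$ and valid linear combinations of the constraints that depend on $x$ only through $z=Vx$ and have no common solution $z\in\mathbb Z^l$.*

This certificate is an integer program in $l$ variables. If every variable is bounded by an inequality, then $l=n$ and nothing has been gained. In general no single certificate has fewer variables, see Example 1.

The aim of this paper is to determine how much branching is needed to do with fewer variables. We fix a family of split disjunctions "$\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$". A *branch* is obtained by adding to (1) one side of each disjunction. Let $t(l,k)$ be the least number of splits that suffices, for every system (1) with $\operatorname{rank}(C)=l$ and no integral solution, to give each branch a certificate with $k$ variables. Theorem 1 says that $t(l,l)=0$. We prove that there is an absolute constant $c$ such that, for $1\le k<l$,

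$$\frac{2^{\,l-k-1}}{l}\ \le\ t(l,k)\ \le\ (l-k)\,l^4\,2^{\,l-k+c(l-k)^{3/4}}. \tag{2}$$

Hence $t(l,k)=2^{(1+o(1))(l-k)}$ whenever $(l-k)/\log l\to\infty$. With $2^{l+O(l^{3/4})}$ splits, every branch can even be refuted by the linear Farkas Lemma or by one implied equation of Kronecker's type.

Disjunctions built from several splits go back to Li and Richard [8]. The closest earlier work is that of Dash, Dobbs, Günlük, Nowicki and Świrszcz [3]. They cover a lattice point free convex set by splits, applying the flatness theorem to each section separately in the manner of Lenstra [7], and they prove an exponential lower bound. If their recursion is stopped after $l-k$ levels, it gives $t(l,k)\le O(l)^{l-k}$ with the linear flatness theorem of Wang and Xue [12]. Branching on several directions at once yields search trees with $(\log l)^{O(l)}$ nodes, by Reis and Rothvoss [10], and with $2^{O(l)}$ nodes, by Luo [9]. Luo also reports concurrent single-exponential algorithms of Letwin, Reis and Rothvoss. As stated, the single-exponential bounds have an unspecified base, and their exponent involves $l$ rather than $l-k$. We obtain the exact base for the number of splits by showing that many sections can share one flat direction. Since we do not bound the number of branches, our result does not give a faster algorithm.

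Section 2 restates the certificate of Theorem 1 geometrically. Section 3 contains a simultaneous flatness theorem for sections of a convex set. In Section 4 we turn it into the algebraic certificate and prove both bounds in (2).

Sums of sets are Minkowski sums. A *flat* is a nonempty affine subspace, and a *lattice flat* is a rational flat containing an integer point. The *direction* of a flat $E$ is the linear space $D(E)=E-E$. A vector $\pi$ *varies* on $E$ if $\pi^Tx$ is not constant on $E$.

# 2 The certificate with rank(C) variables revisited

We begin by making the number of variables a parameter.

**Definition 1** *Let $k\ge1$. A $k$-certificate for (1) consists of a matrix $V\in\mathbb Z^{k\times n}$, multipliers $y^1,\dots,y^q\in\mathbb Q^m\times\mathbb Q^p_+$ and vectors $\lambda^1,\dots,\lambda^q\in\mathbb Z^k$ such that*
$$(y^s)^T\begin{bmatrix}A\\ C\end{bmatrix}=(\lambda^s)^TV\qquad(s=1,\dots,q),$$
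*and such that no $z\in\mathbb Z^k$ satisfies*
$$(\lambda^s)^Tz\le (y^s)^T\begin{bmatrix}b\\ d\end{bmatrix}\qquad(s=1,\dots,q).$$

Zero rows are allowed in $V$, so a $k$-certificate has at most $k$ relevant variables. As observed in [2], the number $q$ is controlled by Doignon's theorem [4]: a finite system of linear inequalities in $k$ variables without an integral solution has a subsystem of at most $2^k$ inequalities without one.

**Lemma 1** *Let $X$ be the set of real solutions of (1). A $k$-certificate exists iff $VX\cap\mathbb Z^k=\emptyset$ for some $V\in\mathbb Z^{k\times n}$. In that case there is one with $q\le2^k$.*

**Proof:** Given a certificate, every point of $VX$ satisfies its inequalities, so $VX\cap\mathbb Z^k=\emptyset$.

Conversely, let $VX\cap\mathbb Z^k=\emptyset$. If $X=\emptyset$, the linear Farkas Lemma gives a certificate with $q=1$ and $\lambda^1=0$. Otherwise describe the rational polyhedron $VX$ by inequalities $\lambda^Tz\le\beta$ with $\lambda$ integral. By Doignon's theorem, at most $2^k$ of them already exclude all integer points. Each corresponding inequality $\lambda^TVx\le\beta$ is valid for $X$, and linear programming duality provides its multipliers. ■

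**Example 1.** For $r\ge2$ consider the full-dimensional simplex
$$Q_r=\Big\{x\in\mathbb R^r\ \Big|\ x_s\ge\tfrac1{r+1}\text{ for all }s,\quad \sum_s x_s\le r-\tfrac1{r+1}\Big\}.$$
It contains no integer point. We claim that $VQ_r$ contains an integer point for every $V\in\mathbb Z^{(r-1)\times r}$. Take a nonzero $w\in\ker(V)$, scaled so that $w_s=\|w\|_\infty=1$ for some $s$. Then $\mathbf 1-e_s+w/(r+1)$ belongs to $Q_r$, and its image is the integer point $V(\mathbf 1-e_s)$. Thus $Q_r$ has no $(r-1)$-certificate.

One disjunction changes this. The part of $Q_r$ with $x_1\le0$ is empty. The part with $x_1\ge1$ has a certificate in the variables $x_2,\dots,x_r$.

**Definition 2** *A split is a set $\{x\mid\pi_0<\pi^Tx<\pi_0+1\}$ with $\pi\in\mathbb Z^n\setminus\{0\}$ and $\pi_0\in\mathbb Z$. Given finitely many splits, a branch of (1) is a system obtained by adding, for each split, either $\pi^Tx\le\pi_0$ or $-\pi^Tx\le-\pi_0-1$.*

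Every integral solution of (1) solves some branch. Our certificates for the branches will come from the next observation.

**Lemma 2** *Let $k\ge1$, and let $K\subseteq\mathbb R^n$ contain no integer point. Suppose that $K$ lies in a rational flat $E$ that has dimension $k$ or contains no integer point. Then $VK\cap\mathbb Z^k=\emptyset$ for some $V\in\mathbb Z^{k\times n}$.*

**Proof:** If $E$ contains no integer point, Kronecker's theorem gives an integral $v$ such that $v^Tx$ is a fractional constant on $E$. Take $v^T$ as a row of $V$.

Otherwise choose a basis of $\mathbb Z^n$ whose first $k$ vectors span $D(E)$, and let $Vx$ be the first $k$ coordinates of $x$ in this basis. Then $V$ is injective on $E$ and maps $E\cap\mathbb Z^n$ onto $\mathbb Z^k$. ■

It therefore suffices to find few splits whose removal leaves only pieces of such flats.

# 3 From one section to many sections

Throughout this section, $K\subseteq\mathbb R^n$ is a compact convex set with $K\cap\mathbb Z^n=\emptyset$. We use Håstad's quantitative form of Kronecker's theorem.

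**Theorem 2** [6] *Let $\Lambda$ be a lattice of rank $n$ in an $n$-dimensional Euclidean space, and let $x\notin\Lambda$. There is a nonzero vector $\pi$ in the dual lattice with*
$$\frac{\operatorname{dist}(\langle\pi,x\rangle,\mathbb Z)}{\|\pi\|}\ \ge\ \frac{\operatorname{dist}(x,\Lambda)}{6n^2+1}.$$

It implies that sections whose average is a lattice flat lie, on average, in one thin slab. Put $\omega=11n^{7/2}$.

**Lemma 3** *Let $E_1,\dots,E_N$ be flats that meet $K$, and let $\mu_1,\dots,\mu_N>0$ have sum one. Suppose that $G=\sum_s\mu_sE_s$ contains an integer point. Then there are $\pi\in\mathbb Z^n$ varying on $G$ and $\gamma\in\mathbb R$ such that*
$$\sum_s\mu_s\max_{y\in K\cap E_s}|\pi^Ty-\gamma|\le\omega.$$

**Proof:** Let $x^s$ be the centroid of $K_s=K\cap E_s$ within its affine hull. By the Minkowski–Radon inequality, $x^s\pm(y-x^s)/n\in K_s$ for every $y\in K_s$. Put $\bar x=\sum_s\mu_sx^s\in G$ and
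$$Z=\frac1{n+2}\sum_s\mu_s\operatorname{conv}\big((K_s-\bar x)\cup(\bar x-K_s)\big).$$
For $y^s\in K_s$ and signs $g_s\in\{-1,1\}$, write $\bar g=\sum_s\mu_sg_s$. The point $\bar x+\frac1{n+2}\sum_s\mu_sg_s(y^s-\bar x)$ equals
$$\frac n{n+2}\sum_s\mu_s\Big(x^s+\frac{g_s}{n}(y^s-x^s)\Big)+\frac2{n+2}\sum_s\mu_s\Big(1+\frac{g_s-\bar g}2\Big)x^s.$$
Both sums are convex combinations of points of $K$. Hence $\bar x+Z\subseteq K$.

Add a small ball to $Z$ to obtain a symmetric convex body $Z'$ such that $\bar x+Z'$ still contains no integer point. By John's theorem there is a centered ellipsoid $\Omega$ with $\Omega\subseteq Z'\subseteq\sqrt n\,\Omega$. In the Euclidean norm with unit ball $\Omega$, the distance from $\bar x$ to $\mathbb Z^n$ exceeds one. Theorem 2 therefore gives $\pi\in\mathbb Z^n$ with
$$\pi^T\bar x\notin\mathbb Z,\qquad \max_{x\in\Omega}\pi^Tx\le(6n^2+1)/2.$$
Since $G$ contains both $\bar x$ and an integer point, $\pi$ varies on $G$. With $\gamma=\pi^T\bar x$, the sum in the lemma equals
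$$(n+2)\max_{x\in Z}\pi^Tx\ \le\ (n+2)\sqrt n\,(6n^2+1)/2\ \le\ \omega.\qquad■$$

Our next task is to average a large family of lattice flats into few lattice flats. The basic operation is the midpoint argument behind Doignon's theorem [4], used repeatedly as in Harborth's work on integral centroids [5].

The *parity set* of a lattice flat $G$ is the image of $G\cap\mathbb Z^n$ in $(\mathbb Z/2\mathbb Z)^n$. If $G$ has codimension $e$, this set contains a fraction $2^{-e}$ of all parity vectors. Two lattice flats *agree* if their parity sets intersect. In that case their midpoint $\frac12(G+G')$ is a lattice flat with direction $D(G)+D(G')$.

The difficulty is that a vector varying on an average may vary on very few of its constituents, and it is useless for the others. The next theorem controls this loss. Its proof passes to subfamilies that are spread out, a device familiar from work on the sunflower lemma [1]. For $i\ge0$ put
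$$h=h(i)=\max\{21,\lceil(i+1)^{1/4}\rceil\},\qquad \Gamma_i=2^{\,i+31h^3}.$$

**Theorem 3** *Let $E$ be a random lattice flat of codimension $i$ with finitely many possible values. There is a jointly distributed random variable $F$ with finitely many values, each a lattice flat or the symbol $\dagger$, with the following properties.*

*(i) Every flat $G$ taken by $F$ with positive probability satisfies*
$$G=\sum_{E'}\Pr[E=E'\mid F=G]\;E'.$$

*(ii) Assign to each such $G$ any vector $\pi_G$ that varies on $G$. Then there is a nonempty set $\mathcal T$ of these flats such that*
$$|\mathcal T|\le\Gamma_i\,\rho^2,\qquad\text{where}\quad\rho=\Pr[F\in\mathcal T\text{ and }\pi_F\text{ varies on }E].$$

**Proof:** Put $\varepsilon=2^{-h}$. The choice of $h$ gives $i+1\le h^4$ and $\varepsilon h^4\le1/8$.

*The construction.* We move the probability mass of $E$ in rounds $e=i,i-1,\dots,0$. At the start of round $e$, all mass that has neither stopped nor been discarded lies on lattice flats of codimension at most $e$. The round acts only on the mass in codimension exactly $e$. It has four steps.

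*Step 1: parallel flats.* Treat each direction separately. Identify the lattice flats with this direction with the points of the quotient lattice $\mathbb Z^e$, and let $\mu$ be their mass. Consider arrays $\xi(u,v)\ge0$, indexed by $u\in\operatorname{supp}\mu$ and $v\in\operatorname{conv}(\operatorname{supp}\mu)\cap\mathbb Z^e$, such that
$$\sum_v\xi(u,v)=\mu(u)\ \text{ for all }u,\qquad\sum_u\xi(u,v)(u-v)=0\ \text{ for all }v.$$
These arrays form a nonempty polytope. Choose one minimizing $\sum_{u,v}\xi(u,v)\|v\|^2$, and move mass $\xi(u,v)$ from $u$ to $v$.

No two distinct points that receive mass are congruent modulo 2. Otherwise we could redirect equal masses from both, taken proportionally from their sources, to their midpoint. This would preserve the constraints and lower the objective. Consequently, distinct parallel flats carrying mass no longer agree.

*Step 2: stopping.* If a flat has mass at least $\tau_e=2^{-e-3h^3}$, all its mass stops there permanently.

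*Step 3: distant pairs.* Suppose that two flats with remaining mass agree and that their directions span a space of dimension at least $n-e+2$. Take the smaller of their two masses from each, and move it to their midpoint. We call this a *distant move*, and each flat is the *partner* of the other. Repeat as long as possible. Every repetition exhausts a flat.

Afterwards, the directions of any two distinct agreeing flats with remaining mass span a space of dimension exactly $n-e+1$.

*Step 4: groups.* Repeat the following while the remaining mass in codimension $e$ is at least $\varepsilon$. By averaging, there is a parity vector such that the remaining flats whose parity sets contain it have total mass at least $\varepsilon2^{-e}$. Let $\mathcal C$ be this family. We say that a linear subspace *holds* the mass of those members of $\mathcal C$ whose directions it contains.

Suppose first that every subspace of dimension at most $n-e+h^2$ holds at most a fraction $2^{-h^3}$ of the mass of $\mathcal C$. We then call $\mathcal C$ a *wide group*. Its directions all contain a common subspace of dimension $n-e-1$, which we call its *core*.

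To see this, take two of its directions $D_1,D_2$, and put $W=D_1\cap D_2$ and $U=D_1+D_2$. Every other direction meets each of $D_1,D_2$ in a hyperplane, so it contains $W$ or lies in $U$. By wideness, some direction $D_3$ does not lie in $U$, and hence $D_3\cap U=W$. A direction inside $U$ meets $D_3$ in dimension $n-e-1$, so it also contains $W$.

Suppose instead that some subspace $U$ of dimension at most $n-e+h^2$ holds more than a fraction $2^{-h^3}$. As long as a proper subspace of $U$ holds more than a fraction $\varepsilon$ of what $U$ holds, replace $U$ by that subspace. There are at most $h^2$ replacements. The members of $\mathcal C$ whose directions lie in the final $U$ form a *narrow group*. Its mass is at least
$$\varepsilon2^{-e}\cdot2^{-h^3}\cdot\varepsilon^{h^2}\ \ge\ \tau_e.$$
By Step 2 it has at least two members. Thus each of its directions is a proper subspace of $U$.

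In either case, each member carries at most a fraction $\varepsilon$ of the mass of the group. Let $\nu$ be the normalized mass distribution of the group. For every member $G'$, a fraction $\nu(G')$ of the mass at a member $G$ is given the partner $G'$. This mass moves to $\frac12(G+G')$ if $G'\ne G$, and is discarded if $G'=G$. We speak of a *wide move* or a *narrow move*, according to the type of the group. The members of the group are now exhausted, so Step 4 terminates.

Finally, discard the mass that is left in codimension $e$. This completes the round.

At most $2\varepsilon$ is discarded in each round, so mass at least $3/4$ stops. At most $2^{e+3h^3}$ flats stop in round $e$, and this round has at most $2^{e+h}$ wide groups. Over all rounds there are thus at most $2^{2h^4}$ stopped flats and at most $2^{2h^4}$ cores.

*Proof of (i).* Follow a particle that starts at $E$. Each round has two transitions, one for Step 1 and one for Steps 2–4. At each transition, the particle chooses what to do in proportion to the masses assigned at its current position, independently of its past. Let $F$ be the flat at which it stops, or $\dagger$ if it is discarded.

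Condition on the particle being at a flat $G$ after a transition. Its previous position is then a mixture of distributions of two kinds:

- a distribution on flats parallel to $G$ whose average is $G$, which includes the case of staying in place;
- the uniform distribution on a pair with midpoint $G$, where the other member of the pair is the partner.

Uniformity holds because being at $G_1$ with partner $G_2$ has the same probability as being at $G_2$ with partner $G_1$. In both cases the average previous position is $G$. By induction and the Markov property, the conditional average of $E$, given the current flat, is the current flat. This proves (i).

*An identity.* Fix a vector $\pi$. Call a distant, wide or narrow move *$\pi$-lopsided* if $\pi$ varies on the flat that the particle leaves but is constant on the partner. Let $N_\pi$ count the $\pi$-lopsided moves made so far. At every time, and for every possible current flat $G$,

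$$\mathbb E\big[\,2^{N_\pi}\,\mathbf 1\{\pi\text{ varies on }E\}\ \big|\ \text{the particle is at }G\,\big]=\mathbf 1\{\pi\text{ varies on }G\}. \tag{3}$$

This follows by the same induction. Parallel transitions preserve (3). A pair contributes $\frac12(1+1)$, $\frac12\cdot2$ or $0$, according as $\pi$ varies on both, one or neither of its members. Moreover, $\pi$ varies on the midpoint iff it varies on at least one member.

*Narrow moves.* Now fix the vectors $\pi_G$ in (ii). The construction does not depend on them. We use the following union bound. If, in each of at most $h^4$ rounds, an event has conditional probability at most $\theta$ given the past, then it occurs at least $a$ times with probability at most $2^{h^4}\theta^a$.

Fix $\pi$, and suppose that it varies on a member of a narrow group with subspace $U$. Then $U\cap\pi^\perp$ is a proper subspace of $U$. Hence $\pi$ is constant on the partner with probability at most $\varepsilon$. The probability that, for some stopped flat $G$, the particle makes at least $6h^3$ narrow $\pi_G$-lopsided moves is therefore at most

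$$2^{2h^4}\cdot2^{h^4}\cdot\varepsilon^{6h^3}=2^{-3h^4}. \tag{4}$$

*Wide moves.* Fix a core $W$. Consider a wide move in round $e$ from a flat with direction $D$, whose partner has direction $D'$. Call it *$W$-aligned* if
$$\dim(W+D)\le n-e+h^2\qquad\text{and}\qquad D'\subseteq W+D.$$
By the definition of a wide group, this has conditional probability at most $2^{-h^3}$. The probability that, for some core $W$, the particle makes at least $6h$ moves that are $W$-aligned is therefore at most

$$2^{2h^4}\cdot2^{h^4}\cdot\big(2^{-h^3}\big)^{6h}=2^{-3h^4}. \tag{5}$$

Let $\mathcal B$ be the union of the events in (4) and (5). We claim that, outside $\mathcal B$, the particle makes at most $7h^3$ wide moves in total.

Divide the rounds into at most $h^2$ blocks of at most $h^2$ consecutive rounds. Consider the last wide move in a block. Let $D^*$ be the direction of the flat that it leaves, and let $W$ be the core of its group. Thus $W$ is a hyperplane of $D^*$. Take an earlier wide move of the block, in round $e$ and with directions $D,D'$ as above. Directions only grow along the path, so $D+D'\subseteq D^*$, and
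$$\dim(W+D)\le\dim D^*\le n-e+h^2.$$
If $D\not\subseteq W$, then $W+D=D^*$ and the move is $W$-aligned. It is also $W$-aligned if $D,D'\subseteq W$. The remaining case is $D\subseteq W$ and $D'\not\subseteq W$. This occurs at most once, because afterwards the direction of the particle is not contained in $W$. The block thus has at most $(6h-1)+2\le7h$ wide moves, and the claim follows.

*Proof of (ii).* Choose a round $e$ in which mass at least $3/(4h^4)$ stops. Let $\mathcal T$ be the set of flats that stop in this round.

Every distant move lowers the codimension by at least two. A particle ending in $\mathcal T$ therefore makes at most $(i-e)/2$ distant moves. Outside $\mathcal B$, such a particle satisfies
$$N_{\pi_F}\le(i-e)/2+13h^3.$$
On $\mathcal B$ we use $N_{\pi_F}\le i\le h^4-1$ and $\Pr[\mathcal B]\le2^{1-3h^4}$. Apply (3) at the final time with $\pi=\pi_G$, multiply by $\Pr[F=G]$, and sum over $G\in\mathcal T$. We obtain
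$$\frac3{4h^4}\ \le\ \Pr[F\in\mathcal T]\ \le\ 2^{(i-e)/2+13h^3}\rho+2^{-2h^4}.$$
Hence $\rho\ge2^{-(i-e)/2-14h^3}$. Since $|\mathcal T|\le2^{e+3h^3}$, it follows that $|\mathcal T|/\rho^2\le2^{i+31h^3}=\Gamma_i$. ■

Combining Theorem 3 with Lemma 3 gives the simultaneous flatness theorem. Put $T_i=12\omega\Gamma_i$.

**Theorem 4** *Let $0\le i<n$, and let $\mathcal E$ be a nonempty finite family of lattice flats of codimension $i$ that meet $K$. There are a subfamily $\mathcal E'$ of relative size $\alpha>0$ and a set of at most $\alpha T_i$ splits with the following property. For every $E\in\mathcal E'$, the part of $K\cap E$ outside these splits lies in at most $T_i$ rational flats of codimension $i+1$.*

**Proof:** Apply Theorem 3 to a uniformly random $E\in\mathcal E$. By (i), Lemma 3 applies to each flat value $G$ of $F$, with the conditional probabilities as weights. Let $\pi_G,\gamma_G$ be the result, and take $\mathcal T$ and $\rho$ from (ii).

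Put $R=2\omega/\rho$. By Markov's inequality,
$$\Pr\Big[F\in\mathcal T\ \text{ and }\max_{y\in K\cap E}|\pi_F^Ty-\gamma_F|>R\Big]\le\rho/2.$$
Let $\mathcal E'$ consist of those $E$ for which some $G\in\mathcal T$ has both of the following properties: $\pi_G$ varies on $E$, and $K\cap E$ lies in the slab $|\pi_G^Ty-\gamma_G|\le R$. Its relative size is $\alpha\ge\rho/2$.

For each $G\in\mathcal T$, take all splits with normal vector $\pi_G$ that meet this slab. The total number is at most
$$|\mathcal T|(2R+2)\le\Gamma_i\rho^2\cdot\frac{6\omega}\rho\le\alpha T_i.$$
Let $E\in\mathcal E'$, and let $G$ be as above. On the part of $K\cap E$ outside the splits, $\pi_G^Ty$ is an integer. It takes at most $2R+1\le6\omega/\rho\le T_i$ values, where we used $1\le|\mathcal T|\le\Gamma_i\rho$. Since $\pi_G$ varies on $E$, each value defines a rational hyperplane of $E$. ■

We can now prove the geometric form of our result.

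**Theorem 5** *There is an absolute constant $c$ with the following property. Let $K\subseteq\mathbb R^n$ be compact and convex with $K\cap\mathbb Z^n=\emptyset$, and let $0\le j\le n$. There are at most*
$$j\,n^4\,2^{\,j+cj^{3/4}}$$
*splits such that the part of $K$ outside them lies in finitely many rational flats, each of which has codimension $j$ or contains no integer point. For $j=n$, only flats without integer points are needed.*

**Proof:** We may assume that $K\ne\emptyset$ and $j\ge1$. For a suitable absolute constant $c_0$, all $T_i$ with $i<j$ are at most
$$T=n^{7/2}\,2^{\,j+c_0j^{3/4}}.$$
We construct families $\mathcal E_i$ of at most $T^i$ lattice flats of codimension $i$, all meeting $K$. The part of $K$ outside the splits chosen so far will lie in the members of $\mathcal E_i$ together with finitely many rational flats without integer points. Start with $\mathcal E_0=\{\mathbb R^n\}$. If some $\mathcal E_i$ is empty, we are done.

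Given $\mathcal E_i$ with $i<j$, apply Theorem 4, remove the resulting subfamily, and repeat until nothing is left. Let $\alpha_1,\dots,\alpha_M=1$ be the successive relative sizes. Then $\prod_{s<M}(1-\alpha_s)\ge1/|\mathcal E_i|$, and hence
$$\sum_s\alpha_s\le1+\ln|\mathcal E_i|.$$
This level therefore uses at most $T(1+j\ln T)$ splits. It replaces each member of $\mathcal E_i$ by at most $T$ rational flats of codimension $i+1$. Let $\mathcal E_{i+1}$ consist of the lattice flats among them that meet $K$.

After $j$ levels, at most $jT(1+j\ln T)$ splits have been used. Since $1+j\ln T=O(j^2\sqrt n)$, this gives the stated bound for a suitable $c$. Finally, $\mathcal E_n$ is empty, because a lattice flat of codimension $n$ is an integer point. ■

# 4 An algebraic certificate with k variables

To apply Theorem 5 to system (1), we first pass to a polytope of dimension at most $\operatorname{rank}(C)$. This is essentially the reduction used in [2]. We include it to keep track of the lattice.

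**Lemma 4** *Let $X\subseteq\mathbb R^n$ be a nonempty rational polyhedron without integer points whose affine hull contains an integer point. Put $r=\dim X-\dim\operatorname{rec}(X)$, where $\operatorname{rec}(X)$ is the recession cone. Then $r\ge1$, and there is a matrix $B\in\mathbb Z^{r\times n}$ of rank $r$ such that $BX$ is a polytope without integer points. If $X$ is described by (1), then $r\le\operatorname{rank}(C)$.*

**Proof:** Let $L$ be the direction of the affine hull of $X$, and let $L_0\subseteq L$ be the linear span of $\operatorname{rec}(X)$. Let $w^1,\dots,w^N$ be integral generators of $\operatorname{rec}(X)$. If an integer point $z$ had the form $x+\sum_s\mu_sw^s$ with $x\in X$ and real $\mu_s$, then $z-\sum_s\lfloor\mu_s\rfloor w^s$ would be an integer point of $X$. Thus $X+L_0$ contains no integer point. In particular $L_0\ne L$, so $r\ge1$.

Choose a basis of $\mathbb Z^n$ whose first $\dim L_0$ vectors span $L_0$ and whose first $\dim L$ vectors span $L$. Let $Bx$ consist of the coordinates of $x$ numbered $\dim L_0+1,\dots,\dim L$. Then $BX$ is a polytope. The coordinates after these are constant and integral on $X$. Hence, if $x\in X$ and $Bx$ is integral, then $x+L_0$ contains an integer point. This has been excluded.

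For system (1) we have $L\subseteq\ker(A)$, and therefore $L\cap\ker(C)\subseteq L_0$. It follows that $r\le\operatorname{rank}(C)$. ■

Our main theorem follows. Its case $k=l$ uses no splits and is Theorem 1.

**Theorem 6** *Let $l=\operatorname{rank}(C)$, let $1\le k\le l$, and let $c$ be the constant of Theorem 5. System (1) has no integral solution iff there is a family of at most*
$$(l-k)\,l^4\,2^{\,l-k+c(l-k)^{3/4}}$$
*splits such that every branch has a $k$-certificate with at most $2^k$ inequalities.*

**Proof:** An integral solution would solve some branch, and that branch could have no certificate.

Conversely, assume that the solution set $X$ of (1) contains no integer point. If $X$ is empty, or if its affine hull contains no integer point, then Lemmas 1 and 2 give a certificate without any splits. Otherwise take $r\le l$ and $B$ from Lemma 4. If $r\le k$, then Lemma 1 applies to $B$ padded with zero rows, and again no splits are needed.

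Let $r>k$. Apply Theorem 5 to $K=BX\subseteq\mathbb R^r$ with $j=r-k\le l-k$. Replace each resulting split with data $(\pi,\pi_0)$ by the split of $\mathbb R^n$ with data $(B^T\pi,\pi_0)$. The number of splits is as claimed.

Let $X'$ be the solution set of a branch. If $X'$ is empty, Lemma 1 applies. Otherwise $BX'$ is a convex subset of $K$ that avoids the splits, so it lies in the union of the finitely many flats of Theorem 5. It lies in a single one of them, because a flat not containing $BX'$ meets it in a set of measure zero within its affine hull.

This flat has dimension $k$ or contains no integer point. Lemma 2 gives $V\in\mathbb Z^{k\times r}$ with $VBX'\cap\mathbb Z^k=\emptyset$. Lemma 1, applied to the branch and the matrix $VB$, now gives the certificate. ■

At the other end of the range, the certificates can be made as simple as for systems of equations.

**Corollary 7** *Let $l=\operatorname{rank}(C)\ge1$. System (1) has no integral solution iff there is a family of at most $l^5\,2^{\,l+cl^{3/4}}$ splits such that every branch either has no real solution or implies an equation $v^Tx=\beta$ with $v\in\mathbb Z^n$ and $\beta\notin\mathbb Z$.*

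**Proof:** The condition is clearly sufficient. For necessity, no splits are needed if $X$ is empty or its affine hull contains no integer point. Otherwise argue as in the proof of Theorem 6, with $j=r$. The image under $B$ of each nonempty branch then lies in a rational flat without integer points, and Kronecker's theorem gives the equation. ■

Both statements extend to mixed integer systems, provided that $V$, $v$ and the normal vectors of the splits involve only the integer variables. One applies Lemma 4 to the projection of $X$ onto those variables. Projection does not increase $\dim X-\dim\operatorname{rec}(X)$, and the multipliers are obtained from the original system as in Lemma 1.

**Example 1 revisited.** One split sufficed to save a variable for the simplex $Q_r$. We now combine many copies of this simplex so that no split can serve more than a few of them. The idea of placing lattice point free sets over the vertices of a cube is taken from [3].

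**Theorem 8** *For $1\le k<l$ there is a system (1) with $\operatorname{rank}(C)=l$ and no integral solution such that any family of splits giving every branch a $k$-certificate has at least $2^{l-k-1}/l$ members.*

**Proof:** Put $r=k+1$ and $g=l-r$. For vectors $a^u\in\mathbb Z^r$ and a positive integer $M$, to be chosen below, let
$$P_u=\{u\}\times(Ma^u+Q_r)\quad(u\in\{0,1\}^g),\qquad X=\operatorname{conv}\bigcup_uP_u.$$
Then $X$ is a full-dimensional rational polytope in $\mathbb R^l$, so its inequality description has rank $l$. An integer point of $X$ would lie over a vertex $u$ of the cube, and hence in $P_u$. Thus there is none.

For each set $I$ of $l+1$ vertices of the cube, the space
$$\Big\{\mu\in\mathbb R^I\ \Big|\ \sum_{u\in I}\mu_u=0,\ \sum_{u\in I}\mu_uu=0\Big\}$$
has dimension at least $r$. Choose the $a^u$ so that, for every $I$, the map $\mu\mapsto\sum_{u\in I}\mu_ua^u$ sends this space onto $\mathbb R^r$. This is possible because it only requires finitely many nonzero polynomials in the $a^u$ not to vanish. For every $I$, fix a preimage of each unit vector. Let $H$ bound the $\ell_1$-norms of all these preimages, and take $M>H(r+1)$.

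We claim that a split meets at most $l$ of the sets $P_u$. Suppose that a split with normal vector $(\alpha,\beta)\in\mathbb Z^g\times\mathbb Z^r$ and right-hand side $\pi_0$ meets $P_u$ for all $u$ in some set $I$ of size $l+1$. Then there are $y^u\in Q_r$ with
$$\theta_u:=\alpha^Tu+M\beta^Ta^u+\beta^Ty^u-\pi_0\in(0,1)\qquad(u\in I).$$
In particular $\beta\ne0$. Choose $s$ with $|\beta_s|=\|\beta\|_\infty\ge1$, and let $\mu$ be the fixed preimage of $e_s$. Multiplying by $\mu_u$ and summing gives
$$M\beta_s=\sum_{u\in I}\mu_u(\theta_u-\beta^Ty^u).$$
Since $\|y^u\|_1\le r$, the right-hand side has absolute value at most $H(r+1)|\beta_s|$. This contradicts the choice of $M$ and proves the claim.

Fewer than $2^g/l$ splits therefore miss some $P_u$ entirely. Being convex, this set lies in one branch. By Example 1, the image of $P_u$ under any integral matrix with $k=r-1$ rows contains an integer point. By Lemma 1, that branch has no $k$-certificate. ■

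Theorems 6 and 8 prove (2). In particular,
$$\log_2t(l,k)=l-k+O\big((l-k)^{3/4}+\log l\big)\qquad(1\le k<l).$$
Theorem 8 with $k=1$ also shows that the base 2 in Corollary 7 is optimal.

We have not optimized the constant $c$ or the polynomial factor, and we do not know whether a term like $(l-k)^{3/4}$ is necessary. The certificates on the branches are essential to our proof, since Theorem 5 leaves flats without integer points uncovered. Whether $2^{(1+o(1))l}$ splits always suffice to make every branch empty over the reals, which is the covering problem of [3], is not settled here.
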